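# The Legendre–Fenchel Transform and Isometries That Need Not Be Onto

Claude

*Autonomous unpublished manuscript*

The isometric identity of Attouch and Wets for the Legendre–Fenchel transform is treated as an equation for an unknown map. Neither surjectivity nor monotonicity is assumed, but the target Banach space and its dual must have Fréchet differentiable norms. If the identity holds for all radii and two values of the parameter, the map agrees with the transform, up to a constant, on an affine copy of the dual space. If it holds for all radii and parameters and the underlying source space is finite dimensional (or separable, with the map Mosco continuous), the map is the transform plus one fixed convex function of the complementary variables.

---

Throughout, $X\ne\{0\}$ and $Y$ are real Banach spaces, $\Gamma_0(X)$ is the set of proper lower semicontinuous convex functions on $X$, and $f^*$ is the conjugate of $f$. The indicator of a set $C$ is $\delta_C$, and $\delta_a:=\delta_{\{a\}}$. Fix $1<p<\infty$ and put $k(u):=\|u\|^p/p$, $k_\lambda:=k/\lambda$. Attouch and Wets [3] introduced the approximates and distances

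$$f^\#_\lambda(x,v):=\inf_{u\in X}\,[f(x+u)+k_\lambda(u)-\langle v,u\rangle],\qquad d^{\,p}_{\lambda,\rho}(f,g):=\sup_{B_\rho}|f^\#_\lambda-g^\#_\lambda|,$$

where $\lambda,\rho>0$ and $B_\rho:=\{(x,v)\in X\times X^*:\|x\|\le\rho,\ \|v\|\le\rho\}$. Let $1/p+1/p'=1$ and $\lambda':=\lambda^{-p'/p}$. Their main result [3, Theorem 5] is that, for reflexive $X$, the map $Tf=f^*$ satisfies

$$d^{\,p'}_{\lambda',\rho}(Tf,Tg)=d^{\,p}_{\lambda,\rho}(f,g)\qquad\text{for all } f,g\in\Gamma_0(X).\tag{1}$$

We strengthen this to a characterization. Let $T:\Gamma_0(X)\to\Gamma_0(Y^*)$ be an arbitrary map, and assume:

**(F)** the norms of $Y$ and $Y^*$ are Fréchet differentiable away from the origin.

This covers Hilbert spaces and $L^r$ for $1<r<\infty$, and every reflexive space has such an equivalent norm [9]. We show (Theorem 8) that (1), for all $\rho$ and just two values of $\lambda$, forces a decomposition $Y=X\oplus Z$ in which $Tf$ equals $f^*$ plus a constant on a fixed translate of $X^*$. If (1) holds for all $\lambda,\rho$ and $\dim X<\infty$, then for one fixed $h$,

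$$Tf=f^*\oplus h,\qquad\text{that is,}\quad Tf(v+z^*)=f^*(v)+h(z^*).$$

In infinite dimensions this formula can fail, and we give a necessary and sufficient condition for it. For $X=\ell^p_n$, and for $\dim Y\le\dim X<\infty$, we obtain a complete list of solutions (Corollary 9).

Beer [6], Penot [15], and Azé and Rahmouni [4] studied the continuity and Lipschitz behavior of conjugation on general normed spaces. The characterizations of conjugation by Artstein-Avidan and Milman [1], Iusem, Reem and Svaiter [12], and Cheng and Luo [8] assume an order reversing bijection, so they do not apply here. Li and Mussnig [13] classified the isometries of integral metrics on coercive convex functions on $\mathbb R^n$; conjugation is not among them. The closest models for our result are the theorem of Gruber and Lettl [10], that a Hausdorff isometry of the Euclidean convex bodies into themselves is a rigid motion followed by addition of a fixed body, and Holsztyński's theorem [11] on nonsurjective isometries of spaces of continuous functions. Surjective Hausdorff isometries over Banach spaces are determined in [7].

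We first record the maps that are to be characterized. On a dual space $Y^*$, slopes are taken in $Y$. We write $X\oplus_pZ$ when $\|x+z\|^p=\|x\|^p+\|z\|^p$. The next statement is a routine extension of the result of [3].

**PROPOSITION 1.** *Suppose $X,Z$ are Banach spaces, $Y=X\oplus_pZ$, and $h\in\Gamma_0(Z^*)$. Then $Tf=f^*\oplus h$ satisfies (1) for all $\lambda,\rho$. In particular, conjugation does so on every Banach space.*

*Proof.* Fenchel's duality theorem [16] gives $\inf(F+K)=-\min_w[F^*(w)+K^*(-w)]$ for $F\in\Gamma_0(X)$ and $K$ finite, convex and continuous. Take $F(u)=f(x+u)-\langle v,u\rangle$ and $K=k_\lambda$, whose conjugate is $\|\cdot\|^{p'}/(p'\lambda')$. We get

$$f^\#_\lambda(x,v)+(f^*)^\#_{\lambda'}(v,x)=\langle v,x\rangle,$$

the second approximate being of order $p'$. This settles the case $Z=\{0\}$. On $Y^*=X^*\oplus_{p'}Z^*$ the approximate of $f^*\oplus h$ is the sum of those of $f^*$ and $h$, and the latter cancels in (1). ∎

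Some elementary facts will be used repeatedly. The function $f^\#_\lambda$ is continuous and bounded on bounded sets [3, Proposition 1]. For $a\in X$ and $a^*\in X^*$, the inequalities $a^*-f^*(a^*)\le f\le\delta_a+f(a)$ give

$$\langle a^*,x\rangle-f^*(a^*)-k_\lambda^*(v-a^*)\ \le\ f^\#_\lambda(x,v)\ \le\ f(a)+k_\lambda(a-x)-\langle v,a-x\rangle.\tag{2}$$

The choice $(a,a^*)=(x,v)$ yields the first of the following equalities, and the second is standard:

$$f(x)=\sup_v f^\#_\lambda(x,v)=\lim_{\mu\downarrow0}f^\#_\mu(x,0).\tag{3}$$

Both bounds in (2) are equalities when $a^*\in\partial f(a)$ and $v-a^*\in\partial k_\lambda(a-x)$. We then call $(a,a^*)$ a *proximal pair* of $f$ at $(x,v)$.

A space with property (F) is reflexive, and both it and its dual are strictly convex [9]. The map $J:=\nabla k$ is a norm continuous bijection onto the dual, with

$$\langle Ju,u\rangle=pk(u),\qquad \|Ju\|=\|u\|^{p-1},\qquad J(su)=\psi(s)Ju,\quad\text{where }\psi(s):=|s|^{p-1}\operatorname{sgn}s.$$

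In such a space proximal pairs exist, are unique, and by coercivity stay bounded when $(x,v)$ does. By (2), $f^\#_\lambda$ lies between two differentiable functions that touch at $(x,v)$. So it is Fréchet differentiable there, with

$$\nabla f^\#_\lambda(x,v)=(a^*,\,x-a).\tag{4}$$

In particular, if $d^{\,p}_{\lambda,\rho}(f,g)=0$, then $f$ and $g$ have the same proximal pair at every interior point of $B_\rho$.

It is convenient to work with $Sf:=(Tf)^*$ in place of $T$.

**DEFINITION 2.** For a nonempty $\Lambda\subset(0,\infty)$, a map $S:\Gamma_0(X)\to\Gamma_0(Y)$ is a *$\Lambda$-isometry* (of order $p$) if $d^{\,p}_{\lambda,\rho}(Sf,Sg)=d^{\,p}_{\lambda,\rho}(f,g)$ for all $f,g$, all $\lambda\in\Lambda$ and all $\rho>0$.

We now drop the superscript $p$. Since $S$ is not known to preserve order, we need a substitute. Adding a large constant to obtain a one-sided estimate is the analogue of the use of parallel bodies in [7]. The result will be applied to affine functions and point indicators, the test functions of [1, 12].

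**PROPOSITION 3.** *Suppose $S$ is a $\Lambda$-isometry, $g\in\Gamma_0(X)$, $H\in\Gamma_0(Y)$, and $S(g+t)\le H+t$ for all $t\in\mathbb R$. Then $f\le g$ implies $Sf\le H$. The same holds with all three inequalities reversed.*

*Proof.* Fix $\lambda\in\Lambda$, $\rho>0$ and $t\ge d_{\lambda,\rho}(f,g)$. On $B_\rho$ we have $0\le f^\#_\lambda-g^\#_\lambda+t\le t$, so $d_{\lambda,\rho}(f,g-t)\le t$. Hence

$$(Sf)^\#_\lambda\le(S(g-t))^\#_\lambda+t\le H^\#_\lambda\quad\text{on }B_\rho.$$

As $\rho$ is arbitrary, (3) gives $Sf\le H$. For the reversed statement, use $g+t$. ∎

Suppose $X$ is the range of a norm one projection $P$ on $Y$, with kernel $Z$. We then identify $X^*$ isometrically with $Z^\perp$ through $v\mapsto v\circ P$, and $Z^*$ isomorphically with $X^\perp$. Thus $Y^*=X^*\oplus Z^*$. Under (F), the map $J$ of $X$ is the restriction of that of $Y$.

**PROPOSITION 4.** *Suppose $Y$ satisfies (F), $\Lambda$ has at least two elements, and $S$ is a $\Lambda$-isometry. Then $X$ satisfies (F). Moreover, a linear isometry identifies $X$ with the range of a norm one projection on $Y$, with kernel $Z$, in such a way that*

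$$f\oplus(b^*-\gamma^*)\ \le\ Sf\ \le\ f\oplus(\delta_b+\gamma)\qquad\text{for all }f\in\Gamma_0(X).\tag{5}$$

*Here $b\in Z$, $b^*\in Z^*$ and $\gamma,\gamma^*\in\mathbb R$ are fixed, and $\gamma+\gamma^*=\langle b^*,b\rangle$.*

*Proof.* Take $\lambda_1<\lambda_2$ in $\Lambda$, and put $m_i(f):=f^\#_{\lambda_i}(0,0)=\inf(f+k_{\lambda_i})$.

*Step 1: values at the origin.* Letting $\rho\downarrow0$ gives $|m_i(Sf)-m_i(Sg)|=|m_i(f)-m_i(g)|$. Hence $m_i(Sf)=\varepsilon_im_i(f)+c_i$ for constants $\varepsilon_i=\pm1$ and $c_i$. On the functions $\delta_a+t$, the pair $(m_1,m_2)$ fills the half-plane $m_1\ge m_2$. Since $m_1(Sf)\ge m_2(Sf)$, the form $\varepsilon_1m_1-\varepsilon_2m_2$ is bounded below on that half-plane. So $\varepsilon_1=\varepsilon_2=1$, and

$$m_i(Sf)=m_i(f)+c_i.\tag{6}$$

*Step 2: derivatives at the origin.* Fix $i$ and omit it from the notation. For $F\in\Gamma_0(Y)$ let $\pi F$ be the minimizer of $F+k_\lambda$, and put

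$$D(y,\bar y):=\|y-\bar y\|+\lambda^{-1}\|Jy-J\bar y\|.$$

By (4), as $\rho\downarrow0$,

$$d_{\lambda,\rho}(F,G)=|m(F)-m(G)|+\rho\,D(\pi F,\pi G)+o(\rho).\tag{7}$$

Let $a\in X$, $-a^*\in\partial k_\lambda(a)$ and $\ell:=\langle a^*,\cdot-a\rangle$. The function $E:=(\delta_a)^\#_\lambda-\ell^\#_\lambda$ is continuous, nonnegative, and zero at the origin. So for $t>s$ and small $\rho$ we have $d_{\lambda,\rho}(\ell+t,\delta_a+s)=t-s$. By (7), $\pi S(\ell+t)=\pi S(\delta_a+s)$ whenever $t>s$. It follows that there is a single point $\tau a$ with

$$\pi S(\ell+t)=\pi S(\delta_a+s)=\tau a\qquad\text{for all }s,t\in\mathbb R.\tag{8}$$

Now (7), applied to $S\delta_a$ and $S\ell$, gives $\sup_{B_\rho}E=o(\rho)$. Since $E(x,0)=k_\lambda(a-x)-k_\lambda(a)-\langle a^*,x\rangle$, the function $k$ is Fréchet differentiable on $X$. So $J$ and $D$ are defined on $X$, and (7) also holds for point indicators on $X$. Comparing first order terms,

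$$D(\tau a,\tau\bar a)=D(a,\bar a).\tag{9}$$

Restore the indices and put $\theta:=1/\lambda_1-1/\lambda_2>0$. Testing each infimum with the other minimizer gives $\theta k(\pi_1F)\le m_1(F)-m_2(F)\le\theta k(\pi_2F)$. For $F=S\delta_a$ this reads

$$\theta k(\tau_1a)\le\theta k(a)+c_1-c_2\le\theta k(\tau_2a).\tag{10}$$

The monotonicity of $\partial F$ gives

$$\langle J\tau_1a/\lambda_1-J\tau_2a/\lambda_2,\ \tau_1a-\tau_2a\rangle\le0.\tag{11}$$

*Step 3: images of lines.* Omit $i$ again. Let $b:=\tau0$, let $\|a\|=1$, and put $\chi(s):=s+\psi(s)/\lambda$. Then $D(sa,\bar sa)=|\chi(s)-\chi(\bar s)|$. By (9), the triangle inequality for $D$ is an equality along $s\mapsto\tau(sa)$. The same is therefore true for each of the two terms of $D$. Strict convexity of $Y$ and $Y^*$ yields unit vectors $e,e^*$ and continuous increasing functions $\alpha,\beta$, vanishing at $0$, such that

$$\tau(sa)=b+\alpha(s)e,\qquad J\tau(sa)=Jb+\beta(s)e^*,\qquad\alpha+\beta/\lambda=\chi.$$

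Since $J$ is bounded on bounded sets, $\alpha$ maps onto $\mathbb R$. Dividing the second identity by $\psi(\alpha(s))$ and letting $s\to\infty$, we find $e^*=Je$.

Put $\kappa:=\langle Je,b\rangle$, $z:=b-\kappa e$ and $q(r):=k(z+re)$. As $\langle Je,z\rangle=0$, the number $\langle J(z+re),z\rangle$ does not depend on $r$, and so equals $pk(z)$. Therefore $pq(r)=pk(z)+rq'(r)$. Since $q(r)/|r|^p\to1/p$ as $r\to\pm\infty$, the solution is

$$q(r)=k(z)+|r|^p/p.$$

In particular $\langle J(z+re),e\rangle=\psi(r)$. With $r(s):=\alpha(s)+\kappa$, this gives $\beta(s)=\psi(r(s))-\psi(\kappa)$, hence $\chi(r(s))=\chi(s)+\chi(\kappa)$. Consequently, for large $|s|$,

$$k(\tau(sa))-k(sa)=k(z)+\int_{\chi(s)}^{\chi(s)+\chi(\kappa)}\frac{\psi}{\chi'}\bigl(\chi^{-1}(u)\bigr)\,du.$$

The quotient $\psi/\chi'$ tends to $\pm\infty$ at $\pm\infty$. If $\kappa\ne0$, the left side would be unbounded both above and below. This contradicts (10) for either value of $i$. So $\kappa=0$, $\alpha(s)=s$ and $\beta=\psi$.

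Thus $Ua:=\tau a-b$ defines a homogeneous, norm preserving map, and for every $a\in X$,

$$J(b+Ua)=Jb+JUa,\qquad k(b+Ua)=k(b)+k(a),\qquad\langle JUa,b\rangle=\langle Jb,Ua\rangle=0.\tag{12}$$

*Step 4: linearity.* Let $\|a\|=1$ and $e_i:=U_ia$. Apply (11) to $sa$, divide by $s^p$, and let $s\to\infty$:

$$\lambda_1^{-1}(1-\langle Je_1,e_2\rangle)+\lambda_2^{-1}(1-\langle Je_2,e_1\rangle)\le0.$$

Both terms are nonnegative, so $e_1=e_2$ by strict convexity. Hence $U_1=U_2=:U$. By (9) and (12), $D(Ua,U\bar a)=D(a,\bar a)$ for two different values of $\lambda$. Therefore

$$\|Ua-U\bar a\|=\|a-\bar a\|,\qquad\|JUa-JU\bar a\|=\|Ja-J\bar a\|.$$

An isometry of a real normed space into a strictly convex one preserves midpoints, and so is affine [5]. Thus $U$ is linear, $X$ is reflexive and strictly convex, and $J:X\to X^*$ is bijective. For the same reason $V:=JUJ^{-1}:X^*\to Y^*$ is a linear isometry. In particular $X$ satisfies (F).

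Differentiating $k\circ U=k$ gives $\langle Vv,Ux\rangle=\langle v,x\rangle$. So $P:=UV^*$ is a norm one projection onto $UX$, and from now on we treat $U$ and $V$ as inclusions. Take $i=1$. By (12), $b\in Z$ and $b^*:=-Jb/\lambda\in Z^*$.

*Step 5: the bounds.* Put $\gamma:=c_1-k_\lambda(b)$ and $\gamma^*:=\langle b^*,b\rangle-\gamma$. By (6), (8) and (12),

$$S(\delta_a+t)(a+b)=S(\ell+t)(a+b)=t+\gamma,$$

and $a^*+b^*$ is a subgradient of $S(\ell+t)$ at $a+b$. Here $a^*=-Ja/\lambda$ ranges over all of $X^*$. Hence, for all $a$, $a^*$ and $t$,

$$S(\delta_a+t)\le(\delta_a+t)\oplus(\delta_b+\gamma),\qquad S(a^*+t)\ge(a^*+t)\oplus(b^*-\gamma^*).$$

Apply Proposition 3 to the majorants $\delta_a+f(a)$ of $f$ and to its continuous affine minorants. This gives (5). ∎

The bounds (5) determine $Sf$ on $X+b$. To reach the rest of $Y$, we use large balls. For a unit vector $e\in Y$ and $e^*=Je$, differentiability of the norms gives, as $N\to\infty$,

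$$\|\pm Ne+y\|=N+o(1)\ \text{ if }\langle e^*,y\rangle=0,\qquad\|\pm Ne^*+w\|=N+o(1)\ \text{ if }\langle w,e\rangle=0.\tag{13}$$

Keep the hypotheses of Proposition 4, and let $M\subset L$ be closed subspaces of $X$ with $\dim L/M=1$. By the Hahn–Banach theorem and reflexivity, there are unit vectors $e\in L$ and $e^*\in M^\perp\subset X^*$ with $\langle e^*,e\rangle=1$. Thus $e^*=Je$. For $\phi\in\Gamma_0(\mathbb R)$ put

$$\hat\phi(x):=\phi(\langle e^*,x\rangle)+\delta_L(x),\qquad\text{so that}\qquad(\hat\phi)^*(v)=\phi^*(\langle v,e\rangle)+\delta_{M^\perp}(v).\tag{14}$$

**PROPOSITION 5.** *Suppose, in addition to the hypotheses of Proposition 4, that $\inf\Lambda=0$ and $\sup\Lambda=\infty$. Let $\phi_1,\phi_2\in\Gamma_0(\mathbb R)$ and $F_j:=S\hat\phi_j$.*

*(i) If $\phi_1,\phi_2$ are finite and differ by at most $\eta$ on $[-\rho,\rho]$, then $F_1(y)\le F_2(y)+\eta$ for $\|y\|<\rho$.*

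*(ii) If $\phi_1^*,\phi_2^*$ are finite and differ by at most $\eta$ on $[-\rho,\rho]$, then $F_1^*(w)\le F_2^*(w)+\eta$ for $\|w\|<\rho$.*

*Proof.* (i) Fix $r<\rho$. For large $n$, let $\phi_{j,n}$ be the largest $n$-Lipschitz minorant of $\phi_j$. It is convex and agrees with $\phi_j$ on $[-r,r]$. Put

$$f_{j,n}:=\phi_{j,n}\circ e^*+n\operatorname{dist}(\cdot,L),\qquad F_{j,n}:=Sf_{j,n}.$$

Since $f_{j,n}$ is $2n$-Lipschitz, on $B_r$ we have

$$0\le f_{j,n}(x)-(f_{j,n})^\#_\lambda(x,v)\le\sup_u\,[(2n+r)\|u\|-k_\lambda(u)],$$

and the right side tends to $0$ with $\lambda$. So $\limsup_{\lambda\downarrow0}d_{\lambda,r}(f_{1,n},f_{2,n})\le\eta$. Letting $\lambda\downarrow0$ in $\Lambda$ and using (3), we get

$$F_{1,n}(y)\le F_{2,n}(y)+\eta\qquad\text{for }\|y\|\le r.\tag{15}$$

Now fix $\lambda\in\Lambda$ and $R>0$. The proximal pairs $(a,a^*)$ of $\hat\phi_j$ at points of $B_R$ satisfy $\|a^*\|\le K$ for some $K$, and $a^*\in M^\perp$. So $a^*-\langle a^*,e\rangle e^*$ vanishes on $L$ and has norm at most $2K$. For $n\ge2K$ it follows from (14) that

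$$a^*-(\hat\phi_j)^*(a^*)\le f_{j,n}\le\hat\phi_j.$$

By the equality case of (2), $d_{\lambda,R}(f_{j,n},\hat\phi_j)=0$. Thus, for each $R$, we have $d_{\lambda,R}(F_{j,n},F_j)=0$ for all large $n$.

Let $\|y\|\le r$ and $w\in\partial F_2(y)$. Then $(y,w)$ is the proximal pair of $F_2$ at $(y,w)$. For large $n$ it is also that of $F_{2,n}$, whence $F_{2,n}(y)=F_2(y)$. For any $\bar w\in Y^*$ and large $n$, (15) gives

$$(F_1)^\#_\lambda(y,\bar w)=(F_{1,n})^\#_\lambda(y,\bar w)\le F_{1,n}(y)\le F_2(y)+\eta.$$

By (3), this proves (i) at the points where $F_2$ has a subgradient.

Finally let $y\in\operatorname{dom}F_2$ with $\|y\|<\rho$. The minimizers $y_\mu$ of $F_2+k_\mu(\cdot-y)$ are such points, satisfy $F_2(y_\mu)\le F_2(y)$, and converge to $y$ as $\mu\downarrow0$. Lower semicontinuity of $F_1$ completes the proof of (i).

(ii) By Proposition 1 and reflexivity, $f^*\mapsto(Sf)^*$ is a $\Lambda'$-isometry of order $p'$ from $\Gamma_0(X^*)$ to $\Gamma_0(Y^*)$, where $\Lambda':=\{\lambda':\lambda\in\Lambda\}$. We have $\inf\Lambda'=0$. In view of (14), it suffices to apply (i) to this map and the subspaces $L^\perp\subset M^\perp$. ∎

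Suppose $f=\ell+\delta_{a+M}$, with $\ell$ continuous affine and $M$ any closed subspace of $X$. By (5), $Sf$ is infinite outside $a+M+Z$, and $Sf-\ell\circ P$ equals $\gamma$ on $a+b+M$. A function in $\Gamma_0(Y)$ that is finite and constant on a translate of $M$ is invariant under translations by $M$. Hence

$$Sf=f\oplus h_f\quad\text{for some }h_f\in\Gamma_0(Z).$$

Write $h_{M,t}$ for $h_f$ when $f=\delta_M+t$. The key step compares these remainders by means of one function that looks affine on a large ball, while its conjugate also looks affine on a large ball.

**PROPOSITION 6.** *Suppose the hypotheses of Proposition 5 hold. Then:*

*(i) $h_{\delta_a+t}=h_{\{0\},t}$ and $h_{a^*+t}=h_{X,t}$ for all $a\in X$, $a^*\in X^*$, $t\in\mathbb R$;*

*(ii) $h_{M,\bar t}\le h_{L,t}$ for all $t,\bar t\in\mathbb R$ and all closed subspaces $M\subset L$ with $\dim L/M=1$.*

*Proof.* Fix $M\subset L$ as in (ii). Write $A_{s,t}$ for $h_{\hat\phi}$ when $\phi(r)=sr+t$, and $C_{s,t}$ when $\phi=\delta_s+t$. Thus $A_{0,t}=h_{L,t}$ and $C_{0,t}=h_{M,t}$.

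Let $t\ge\bar t$, $z\in Z$ and $\varepsilon>0$. Apply Proposition 5(i) to $sr+t$ and $\bar sr+\bar t$, with

$$\rho=N+\varepsilon,\qquad\eta=|s-\bar s|\rho+t-\bar t,\qquad y=\pm Ne+z,$$

the sign being that of $s-\bar s$. By (13), this is allowed for large $N$. It gives $A_{s,t}(z)\le A_{\bar s,\bar t}(z)+\varepsilon|s-\bar s|$. The conjugate of $\delta_s+t$ is $r\mapsto sr-t$, so Proposition 5(ii) applies in the same way. Letting $\varepsilon\downarrow0$, we obtain for all $s,\bar s$:

$$A_{s,t}\le A_{\bar s,\bar t}\quad\text{if }t\ge\bar t,\qquad\qquad C^*_{s,t}\le C^*_{\bar s,\bar t}\quad\text{if }t\le\bar t.\tag{16}$$

In particular, neither $A_{s,t}$ nor $C_{s,t}$ depends on $s$. The choices $(M,L)=(\{0\},\mathbb Ra)$ and $(M,L)=(\ker a^*,X)$, for nonzero $a$ and $a^*$, prove (i).

For (ii), let $t,\bar t$ be arbitrary, and fix $z\in Z$, $z^*\in Z^*$ and $\varepsilon>0$. Put

$$\phi(r):=t-Nr+\delta_{(-\infty,N]}(r),\qquad F:=S\hat\phi.$$

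On $[-N,N]$, the function $\phi$ agrees with $t-Nr$, and $\phi^*$ agrees with the conjugate of $\delta_N+t-N^2$. For large $N$, the points

$$y:=(N-\varepsilon)e+z,\qquad w:=-(N-\varepsilon)e^*+z^*$$

have norm less than $N$, and $t-N^2\le\bar t$. Proposition 5 with $\eta=0$, together with (16), gives

$$F(y)=t-N(N-\varepsilon)+h_{L,t}(z),\qquad F^*(w)\le N\varepsilon-t+h^*_{M,\bar t}(z^*).$$

Insert these in $\langle w,y\rangle\le F(y)+F^*(w)$. Since $\langle w,y\rangle=-(N-\varepsilon)^2+\langle z^*,z\rangle$, all terms containing $N$ cancel, leaving

$$\langle z^*,z\rangle\le h_{L,t}(z)+h^*_{M,\bar t}(z^*)+\varepsilon^2.$$

As $\varepsilon$ and $z^*$ are arbitrary, $h_{M,\bar t}(z)\le h_{L,t}(z)$. ∎

For some spaces $X$, the existence of $S$ also determines the norm of $X\oplus Z$. When $p=2$, the next statement covers every Hilbert space $X$.

**PROPOSITION 7.** *Suppose the hypotheses of Proposition 4 hold and $X=\ell^p(I)$ for some set $I$. Then $Y=X\oplus_pZ$.*

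*Proof.* Let $e$ be a coordinate vector and $e^*:=Je$. Fix $\lambda\in\Lambda$, $u\in Y$ and $\varepsilon>0$, and put

$$s:=N+\langle e^*,u\rangle,\qquad s^*:=N-\langle Ju,e\rangle/\lambda,\qquad\rho:=N+\varepsilon,\qquad R:=\rho+\psi^{-1}(\lambda(\rho-s^*)).$$

On $X$, let $f:=s^*e^*$ and $g:=f+\delta_{\{e^*\le R\}}$. If $(a,a^*)$ is the proximal pair of $f$ at $(x,v)\in B_\rho$, then

$$\langle e^*,a\rangle=\langle e^*,x\rangle+\psi^{-1}\bigl(\lambda(\langle v,e\rangle-s^*)\bigr)\le R.$$

So $d_{\lambda,\rho}(Sf,Sg)=d_{\lambda,\rho}(f,g)=0$.

By (5), $(se+b,\ s^*e^*+b^*)$ is in the graph of $\partial Sf$. It is therefore the proximal pair of $Sf$ at

$$(se+b-u,\ \ s^*e^*+b^*+Ju/\lambda).$$

For large $N$, (13) puts this point in the interior of $B_\rho$. Then $Sg$ has the same proximal pair there, so $se+b\in\operatorname{dom}Sg$. By (5), $s\le R$; that is,

$$\langle e^*,u\rangle\le\varepsilon+\psi^{-1}(\lambda\varepsilon+\langle Ju,e\rangle).$$

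Let $\varepsilon\downarrow0$, and then replace $u$ by $-u$. We get $\langle Ju,e\rangle=\psi(\langle e^*,u\rangle)=\langle JPu,e\rangle$. Since the coordinate vectors span a dense subspace, $Ju$ and $JPu$ agree on $X$. Thus, for $z\in Z$, the function $x\mapsto k(x+z)-k(x)$ has zero derivative on $X$, and equals $k(z)$. ∎

We can now solve (1). Recall that $f_n\to f$ in the sense of Mosco if $\liminf f_n(x_n)\ge f(x)$ whenever $x_n\to x$ weakly, and each $x$ is the norm limit of a sequence with $f_n(x_n)\to f(x)$. We call $T$ *Mosco continuous* if $f_n\to f$ implies $Tf_n\to Tf$ in this sense.

**THEOREM 8.** *Suppose $X\neq\{0\}$ is a Banach space, $Y$ satisfies (F), and $T:\Gamma_0(X)\to\Gamma_0(Y^*)$ satisfies (1) for all $\rho>0$ and all $\lambda$ in a set $\Lambda\subset(0,\infty)$ with at least two elements. Then a linear isometry identifies $X$ with the range of a norm one projection on $Y$, with kernel $Z$, so that the following hold.*

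*(a) There are $b\in Z$, $b^*\in Z^*$ and $\gamma,\gamma^*\in\mathbb R$ such that, for all $f\in\Gamma_0(X)$, $v\in X^*$ and $x\in X$,*

$$Tf(v+b^*)=f^*(v)+\gamma^*,\qquad(Tf)^*(x+b)=f(x)+\gamma.$$

*(b) Suppose also that $\inf\Lambda=0$ and $\sup\Lambda=\infty$. If $\dim X<\infty$, there is $h\in\Gamma_0(Z^*)$ such that*

$$Tf=f^*\oplus h\qquad\text{for all }f\in\Gamma_0(X).\tag{17}$$

*For arbitrary $X$, such an $h$ exists if and only if $(Tf)^*=\sup_i(Tf_i)^*$ whenever a net $(f_i)$ in $\Gamma_0(X)$ increases pointwise to $f\in\Gamma_0(X)$. For separable $X$, it exists if and only if $T$ is Mosco continuous.*

*(c) If $X=\ell^p(I)$, then $Y=X\oplus_pZ$.*

*Proof.* By Proposition 1, $Sf:=(Tf)^*$ is a $\Lambda$-isometry. Part (a) follows from (5) and the conjugate inequalities

$$f^*\oplus(b-\gamma)\le Tf\le f^*\oplus(\delta_{b^*}+\gamma^*).$$

Part (c) is Proposition 7.

For (b), recall that conjugation preserves Mosco convergence on reflexive spaces [14]. So $T$ is Mosco continuous exactly when $S$ is. A map $f\mapsto f\oplus h^*$ preserves increasing suprema and Mosco limits, which proves the necessity of both conditions.

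For the converse, iterate Proposition 6(ii). For every closed subspace $M$ of finite positive codimension,

$$h_{M,\bar t}\le h_{X,t}\qquad\text{for all }t,\bar t.\tag{18}$$

We claim that (18) holds for $M=\{0\}$. If $\dim X<\infty$, there is nothing more to prove. Otherwise, note that $S(\delta_M+\bar t)(z)=\bar t+h_{M,\bar t}(z)$ for $z\in Z$. As $M$ decreases through the subspaces just considered, $\delta_M+\bar t$ increases to $\delta_0+\bar t$. This proves the claim when $S$ preserves increasing suprema. If $X$ is separable, choose a decreasing sequence $M_n$ of such subspaces with intersection $\{0\}$. Then $\delta_{M_n}+\bar t\to\delta_0+\bar t$ in the sense of Mosco. Mosco continuity gives $h_{\{0\},\bar t}\le\liminf h_{M_n,\bar t}$ pointwise, and the claim again follows.

Put $H:=\sup_{\bar t}h_{\{0\},\bar t}$. By the claim, $H\le h_{X,t}$ for every $t$, so $H\in\Gamma_0(Z)$. By Proposition 6(i),

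$$S(\delta_a+t)\le(\delta_a+t)\oplus H,\qquad S(a^*+t)\ge(a^*+t)\oplus H$$

for all $a$, $a^*$ and $t$. Apply Proposition 3 to the majorants $\delta_a+f(a)$ of $f$ and to its continuous affine minorants. We get $Sf=f\oplus H$, which is (17) with $h=H^*$. ∎

**COROLLARY 9.** *Suppose $Y$ satisfies (F) and $T:\Gamma_0(X)\to\Gamma_0(Y^*)$ is any map.*

*(i) Let $\dim Y\le\dim X<\infty$. Then $T$ satisfies (1) for all $\rho$ and two values of $\lambda$ if and only if $Tf=f^*\circ U^*+c$, with $U$ a linear isometry of $X$ onto $Y$ and $c\in\mathbb R$. In that case (1) holds for all $\lambda$.*

*(ii) Let $X=\ell^p_n$. Then $T$ satisfies (1) for all $\lambda,\rho$ if and only if, up to a linear isometry, $Y=X\oplus_pZ$ and $Tf=f^*\oplus h$ for some $h\in\Gamma_0(Z^*)$. The same holds for $X=\ell^p$ among Mosco continuous maps.*

*Proof.* Combine Theorem 8 with Proposition 1. In (i), necessarily $Z=\{0\}$. ∎

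For other spaces $X$, we do not determine exactly which norms on $X\oplus Z$ and which functions $h$ occur in (17). The following examples show that three hypotheses of Theorem 8 cannot be omitted.

*Remark 10.* One value of $\lambda$ is not enough. Take the setting of the earlier isometry of Attouch and Wets [2]: $X=Y=Y^*$ is a Hilbert space, $p=2$ and $\lambda=1$. The identity map satisfies (1) for all $\rho$. It violates (a), as one sees by adding a constant to $f$.

*Remark 11.* In infinite dimensions, (17) can fail. Let $X=\ell^2$, and let $Y$ be its ultrapower along a free ultrafilter $\mathcal U$ on $\mathbb N$, a nonseparable Hilbert space. Let $Sf$ be the lower semicontinuous hull of the convex function

$$y\mapsto\inf\{\lim\nolimits_{\mathcal U}f(x_n):(x_n)\text{ is a bounded sequence representing }y\}.$$

Then $Sf\in\Gamma_0(Y)$, since $f$ is proper and has a continuous affine minorant. Taking the hull does not change the approximates, and proximal pairs stay bounded. Hence

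$$(Sf)^\#_\lambda([x_n],[v_n])=\lim\nolimits_{\mathcal U}f^\#_\lambda(x_n,v_n),$$

and $S$ is a $(0,\infty)$-isometry. But $S0=0$ and $S\delta_0=\delta_0$. A representation $Sf=f\oplus H$ would force both $H=0$ and $H=\delta_0$. Then $Z=\{0\}$, which is impossible because $Y$ is nonseparable.

*Remark 12.* Without (F), even (a) can fail. Take $p=2$, $X=\mathbb R$, $Y=\mathbb R^2$ with the maximum norm, and

$$Sf(y):=f(y_1)+\delta_{\{y_2\ge|y_1|\}}(y).$$

The domain of $S0$ contains no line, so (a) fails for $Tf=(Sf)^*$. We check that $S$ is nevertheless a $(0,\infty)$-isometry. Since $(Sf)^\#_\lambda((x,|x|),(v,0))=f^\#_\lambda(x,v)$, it does not decrease distances.

For the other inequality put $R:=(1+\lambda)\rho$. Completing the square gives

$$d_{\lambda,\rho}(f,g)=\sup_{|x|\le R}|f^\#_\lambda(x,0)-g^\#_\lambda(x,0)|.$$

For $(y,w)\in B_\rho$ we have $(Sf)^\#_\lambda(y,w)=\inf(f+\omega)$, where

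$$\omega(r):=\min_{s\ge|r|}\,[k_\lambda(u)-\langle w,u\rangle],\qquad u:=(r,s)-y.$$

Subgradients of $k$ at $u$ have the form $(\beta u_1,(1-\beta)u_2)$ with $\beta\in[0,1]$, where $\beta<1$ only if $|u_1|\le|u_2|$. Let $\xi\in\partial\omega(r)$ with $r\ne0$, let $\varepsilon:=\operatorname{sgn}r$, and let $s$ be a minimizer. If $s=|r|$, the optimality conditions give

$$\lambda\xi-r=-\beta y_1-(1-\beta)\varepsilon y_2-\lambda(w_1+\varepsilon w_2).$$

If $s>|r|$, they give $(1-\beta)u_2=\lambda w_2$ and $\lambda\xi-r=-y_1-(1-\beta)u_1-\lambda w_1$. In both cases $|\lambda\xi-r|\le R$. Integrating, for all real $a,\sigma$,

$$\omega(a)+\sigma a+\omega^*(-\sigma)\ge\min_{|x|\le R}\frac{(a+\lambda\sigma-x)^2}{2\lambda}.$$

Let $a$ minimize $g+\omega$. By Fenchel's theorem, choose $\sigma$ with $\inf(f+\omega)=-f^*(\sigma)-\omega^*(-\sigma)$. For the minimizing $x$ above, (2) gives

$$\inf(f+\omega)-\inf(g+\omega)\le\sigma a-f^*(\sigma)-g(a)-\frac{(a+\lambda\sigma-x)^2}{2\lambda}\le f^\#_\lambda(x,0)-g^\#_\lambda(x,0).$$

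Exchanging $f$ and $g$, we conclude that $d_{\lambda,\rho}(Sf,Sg)\le d_{\lambda,\rho}(f,g)$.
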